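# The Exact Simulation Cost of a Posterior Draw in Generalised Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss in generalised Bayesian inference is often an expectation that can only be simulated. We determine the least simulation budget per posterior draw, over all algorithms and with its constant. It is the functional variance $V$: the posterior variance of the simulation error in the log target, averaged over simulator seeds. Under Gaussian noise, no sampler can use asymptotically fewer than $V$ scalar queries per effective draw, even with signed weights, reused seeds, derivatives or non-reversible dynamics. Conversely, a new gradient-free sampler uses $T\{V+o(1)\}$ paired loss differences to return $T$ points whose joint law approaches that of $T$ independent posterior draws in total variation. It does not know the noise law, and it applies when either the simulator is Hölder continuous or the loss is smooth. In regular models both bounds are uniform in the sample size $n$, and $V$ ranges from order $n$ to order $n^2$ with the roughness of the simulator.

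## 1 Introduction

Pseudo-marginal MCMC (Andrieu and Roberts, 2009) samples from a density that is available through unbiased estimates. Generalised Bayesian inference (Bissiri et al., 2016) often provides unbiased estimates of the log density instead. Its target is

$$
\pi(d\theta)\propto e^{-\beta\ell(\theta)}\pi_0(d\theta),\qquad \ell(\theta)=\mathbb E\,L(\theta,\xi),\tag{1}
$$

where $\xi\sim P$ is the seed of a simulator and the learning rate $\beta$ is typically proportional to the sample size $n$.

Frazier et al. (2025) study the distortion caused by exponentiating an estimated loss, and avoid it with a stochastic-gradient Zig–Zag process. Lu, Lee and Nicholls (2026) keep a gradient-free chain and multiply its weight by a signed Bessel factor, which is exact for Gaussian noise. Their rule for a bounded log-weight variance asks for order $n^2$ Monte Carlo evaluations per proposal. With randomised quasi-Monte Carlo (RQMC) blocks of size $B$ and variance $B^{-\alpha}$, it asks for about $n^{2/\alpha}$. In their experiments, the ranking of the two samplers depends on how quickly the simulator oscillates in $\theta$.

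These budgets belong to particular samplers. They leave open how much simulation the posterior itself requires, and whether gradients, momentum or correlated seeds can reduce it. We show that the answer is

$$
V=\beta^2\,\mathbb E_\xi\operatorname{Var}_{\theta\sim\pi}\{L(\theta,\xi)-\ell(\theta)\}\quad\text{queries per draw.}\tag{2}
$$

There are three contributions. First, we construct a sampler that attains (2) for noise of unknown law. Its output is unweighted and is close, jointly, to an independent sample. The sampler allocates simulations so that their errors have the same covariance as the fluctuations of such a sample, and then uses those errors as its source of randomness. Second, we prove that no sampler improves on (2) under Gaussian noise. Thus $V$ is the exact local minimax cost among noise laws with a given covariance. Third, we show that the result holds uniformly in $n$, and compute the cost for smooth, rough and independently seeded simulators.

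Section 2 defines the query model and Section 3 gives the construction. Section 4 states the budget theorems and discusses related work. Section 5 gives examples and Section 6 concludes. The longer proofs are in the appendices.

## 2 Simulation Queries and Functional Variance

The parameter space $\Theta\subseteq\mathbb R^d$ is a closed box, possibly unbounded, that contains the origin and has sides of length at least one. The prior is known and is finite on bounded sets. Write

$$
X(\theta)=L(\theta,\xi)-\ell(\theta),\qquad v(\theta,\theta')=\mathbb E\{X(\theta)-X(\theta')\}^2 .
$$

Then (2) becomes

$$
V=\frac{\beta^2}{2}\iint v(\theta,\theta')\,\pi(d\theta)\pi(d\theta').\tag{3}
$$

The name *functional variance* follows Watanabe (2010). Indeed, if $L$ is the negative log likelihood of one of $n$ observations chosen at random and $\beta=n$, then $V=n\,p_{\rm WAIC}-\operatorname{Var}_\pi(n\ell)$. Here $p_{\rm WAIC}$ is the sum of the posterior variances of the $n$ log likelihood terms.

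Let $\xi_1,\xi_2,\dots$ be independent seeds, hidden from the sampler. A **query** specifies an index $i$ and a linear functional $Q$, and returns the number $Q\{L(\cdot,\xi_i)\}$. The functional may be any finite linear combination of point evaluations and mean-square directional derivatives, where these exist.

A **sampler** is any randomised procedure that chooses queries adaptively and then stops. It may reuse seeds and has unlimited memory. Its **cost** is the expected number of queries. Other computation, including sampling and integration under the prior, is free.

Our construction uses only the **paired difference**

$$
D(\theta,\theta')=\beta\{L(\theta,\xi)-L(\theta',\xi)\},
$$

always with a fresh seed. It is unbiased for $U(\theta)-U(\theta')$, where $U=\beta\ell$.

**Assumption 1.** There are constants $C_0,C_1,\dots$ such that $\pi(|\theta|>R)\le C_0e^{-R/C_0}$ for all $R>0$, and one of the following holds for all $\theta,\theta'$.

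**(H)** *Hölder simulator.* For some $a\in(0,1]$ and every $k\ge1$,
$$\|D(\theta,\theta')\|_{L^k}\le C_k(1+|\theta|+|\theta'|)^{C_0}|\theta-\theta'|^a .$$

**(S)** *Smooth loss.* For every $k\ge1$, the derivatives of $U$ of order $k$ exist and are bounded by $C_k(1+|\theta|)^{C_k}$. Also $\|D(\theta,\theta')\|_{L^4}\le C_0(1+|\theta|+|\theta'|)^{C_0}$. In this case put $a=1$.

Condition (H) requires no derivative of the loss, and (S) allows discontinuous simulators. Neither requires convexity.

## 3 The Noise-Matched Sampling Construction

### 3.1 Exact Gaussian identity

Consider first a target $p$ on $m$ states. Independent Poisson counts with means $\lambda p_i$ determine an independent sample from $p$. When these means are large, the counts are nearly Gaussian with variance equal to the mean.

Suppose that a pilot run gives an approximation $q$, so that $p_i\propto q_ie^{-r_i}$ with small residuals $r_i$. Noisy estimates of the differences $r_i-r_j$ can then produce both the means and the variances of the counts.

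**Proposition 1.** *Let $q$ be a positive probability vector, $\lambda>0$ and $\bar r=\sum_jq_jr_j$. Let $G_0\sim N(0,1)$ and*

$$
R_{ij}\sim N\!\left(r_i-r_j,\ \frac1{\lambda q_iq_j}\right),\qquad i<j,
$$

*be independent. Put $R_{ji}=-R_{ij}$ and $R_{ii}=0$. Then the variables*

$$
W_i=\lambda q_i\Big(1-\sum_jq_jR_{ij}\Big)+\sqrt\lambda\,q_iG_0\tag{4}
$$

*are independent, and $W_i\sim N\{\lambda q_i(1-r_i+\bar r),\ \lambda q_i\}$.*

*Proof.* The vector $W$ is Gaussian with the stated mean. Its variances are

$$
\lambda^2q_i^2\sum_{j\ne i}\frac{q_j^2}{\lambda q_iq_j}+\lambda q_i^2=\lambda q_i .
$$

For $i\ne j$, the only variables shared by $W_i$ and $W_j$ are $R_{ij}$ and $G_0$. They contribute $-\lambda q_iq_j$ and $+\lambda q_iq_j$ to the covariance. ∎

The mean of $W_i$ equals $\lambda p_i$ up to terms quadratic in $r$. If one paired difference has variance $s_{ij}^2$, then forming $R_{ij}$ takes $\lambda q_iq_js_{ij}^2$ queries. The sum over pairs is $\lambda$ times a discrete version of (3).

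### 3.2 Noise-matched sampler

To obtain $T$ draws, set

$$
h=T^{-1/(50d)},\quad h_1=h^{1/(2d+3)},\quad \omega=h^{a/2},\quad
\lambda=e^{3\omega}T,\quad B_0=\lceil\lambda^{3/4}\rceil,\quad \eta=\lambda^{-1/8}.
$$

Cut $\Theta_T=\Theta\cap[-\log^2T,\log^2T]^d$ into boxes, called *patches*, with sides in $[h_1/2,h_1]$. Cut each patch into *cells* with sides in $[h/2,h]$. Let $A_1,\dots,A_m$ be the cells of positive prior mass, and let $u_i$ be the mean of $U$ under $\pi_0(\cdot\mid A_i)$.

An *observation on the pair* $(i,j)$ is $D(\theta,\theta')$, with $\theta$ and $\theta'$ drawn independently from the prior restricted to $A_i$ and $A_j$. Its mean is $u_i-u_j$. Denote its variance by $s_{ij}^2$.

**Algorithm 1 (noise-matched sampler).**

1. *Pilot.* Take $B_0$ observations on each pair $i<j$, and let $\hat s_{ij}^2$ be their unbiased sample variance. Set $\tilde u_1=0$, and let $-\tilde u_j$ be the sample mean on $(1,j)$. Set $q_i\propto\pi_0(A_i)e^{-\tilde u_i}$.

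2. *Blocks.* For each $i<j$, let $\bar Y_{ij}$ be the mean of $B_{ij}=B_0+\lceil\lambda q_iq_j(\hat s_{ij}^2+\eta)\rceil$ new observations.

3. *Matching.* With independent standard normal variables $G_{ij}$, set
$$
R_{ij}=\bar Y_{ij}-(\tilde u_i-\tilde u_j)+\tau_{ij}G_{ij},\qquad
\tau_{ij}^2=\frac1{\lambda q_iq_j}-\frac{\hat s_{ij}^2}{B_{ij}},
$$
and compute $W$ from (4).

4. *Counts.* If $\lambda q_i\ge\sqrt\lambda$, let $M_i$ be the nonnegative integer nearest to $W_i$. Otherwise draw $M_i\sim\text{Poisson}(\lambda q_i)$. Declare failure if $\sum_iM_i>2\lambda$.

5. *Points.* Draw $M_i$ points from $\pi_0(\cdot\mid A_i)$ for each $i$, and thin them as described below.

6. *Output.* Return $T$ of the retained points, chosen and ordered uniformly at random. Declare failure if fewer than $T$ remain. On failure, return $T$ copies of the origin.

Thinning corrects for the variation $g(\theta)=U(\theta)-u_i$ of the loss within $A_i$. Write $[x]_\omega$ for $x$ clipped to $[-\omega,\omega]$. A point $\theta\in A_i$ is retained with probability $\exp\{-\omega-g^*(\theta)\}$, where $g^*$ approximates $g$.

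Under (H), draw $\nu\sim\text{Poisson}(2\omega)$ and independent points $\theta_1',\dots,\theta_\nu'$ from $\pi_0(\cdot\mid A_i)$. Retain $\theta$ with probability

$$
\prod_{l=1}^{\nu}\frac{\omega-[D(\theta,\theta_l')]_\omega}{2\omega}.
$$

By the Poisson generating function, this gives $g^*(\theta)=\mathbb E[D(\theta,\theta_1')]_\omega$.

Under (S), let $s=s(d)$ be the least integer with $h_1^{s-1}\le T^{-1/2}$. Place a regular grid of $s^d$ nodes in each patch. At each node $z$, estimate $U(z)-U(0)$ from $\lceil Th_1^{d+1}\rceil$ new paired differences. Let $\tilde U$ be the tensor-product polynomial interpolant on each patch. For $\theta\in A_i$, take

$$
g^*(\theta)=\Big[\tilde U(\theta)-\int\tilde U\,d\pi_0(\cdot\mid A_i)\Big]_\omega .
$$

## 4 Accuracy and Optimal Budgets

### 4.1 Budget sufficient for independent draws

The **error** of a sampler that returns $T$ points is the total variation distance between their joint law and $\pi^{\otimes T}$. It controls both bias and dependence between draws.

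**Theorem 1.** *Under Assumption 1, for all $T\ge C$, Algorithm 1 satisfies*

$$
\text{error}\le CT^{-\gamma},\qquad \text{cost}\le T\,(V+CT^{-\gamma}).
$$

*Here $\gamma>0$ depends only on $d$ and $a$. The constant $C$ depends only on these and on the constants in Assumption 1.*

*Proof.* See Appendix A. Lemma A.2 shows that the counts are close to independent Poisson variables. Thinning then turns them into a Poisson process with intensity nearly proportional to $\pi$. ∎

### 4.2 Budget necessary for any sampler

The lower bound applies under a weaker requirement, which also covers MCMC output and signed weights. Call an estimate $\hat f$ of $\pi(f)$ **$(T,\epsilon)$-accurate** if

$$
\mathbb E\min\big[\{\hat f-\pi(f)\}^2,K^2\big]\le\frac{\operatorname{Var}_\pi f}{T}+\epsilon K^2\qquad\text{for all }K>0.\tag{5}
$$

For $\epsilon=0$, this says that the effective sample size, measured by mean squared error, is at least $T$. If a sampler has error at most $\epsilon$, its sample averages satisfy (5).

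A sampler that already knows $\ell$ needs no queries, so we require accuracy on a neighbourhood of $\ell$. Given $F:\Theta\to\mathbb R^J$, let $\pi_t$ be the posterior for the loss $\ell+t\cdot F$, where $t\in[-\rho,\rho]^J$. We assume that $\pi(e^{c|F|})<\infty$ for some $c>\beta\rho\sqrt J$, and that

$$
|\operatorname{Var}_{\pi_t}F_j-\operatorname{Var}_\pi F_j|\le\delta\operatorname{Var}_\pi F_j\qquad\text{for all }t,j.\tag{6}
$$

If $F$ has an exponential moment and $\delta>0$, both conditions hold for all small $\rho$.

Call $F$ **admissible** for a sampler if

$$
\sum_{j=1}^JQ(F_j)^2\le\operatorname{Var}Q(X)\tag{7}
$$

for every linear combination $Q$ of queries that the sampler can make on one seed.

**Theorem 2.** *Suppose that, for every $t\in[-\rho,\rho]^J$, a sampler has cost at most $N$ and returns $(T,\epsilon)$-accurate estimates of $\pi_t(F_1),\dots,\pi_t(F_J)$.*

*(a) Suppose that $X$ is a Gaussian field, $F$ is admissible, and the integrand at $t$ is $L+t\cdot F$. Then*

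$$
N\ge(1-3\delta-5\sqrt\epsilon)\,T\beta^2\sum_{j=1}^J\operatorname{Var}_\pi F_j-\frac{10J}{\rho^2}.
$$

*(b) Let $X$ have any law. Let $b(\xi)$ have mean zero and variance one, with $\rho\sup|b|\le\delta<1$. Suppose that the seed law at $t$ is $(1+tb)P$, so that $J=1$ and $F(\theta)=\mathbb E\{bX(\theta)\}$. Then*

$$
N\ge(1-4\delta-5\sqrt\epsilon)\,T\beta^2\operatorname{Var}_\pi F-\frac{10}{\rho^2}.
$$

*Proof.* See Appendix B. In (a), each query adds at most one to the trace of the Fisher information for $t$. A truncated van Trees inequality shows that each diagonal entry must be large. ∎

The sampler in Theorem 2 may know everything except $t$. In (b), the supremum of $\beta^2\operatorname{Var}_\pi F$ over bounded $b$ is the largest eigenvalue of the covariance operator of $\beta\{X-\pi(X)\}$ on $L^2(\pi)$. The trace of that operator is $V$.

### 4.3 The exact cost and its growth with $n$

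Let $\Theta=[0,1]^d$, and let $L$ have Gaussian noise and satisfy (H). Let $\mathcal L_r$ consist of the integrands $L+g$, where $g$ is a function of $\theta$ whose supremum norm and $a$-Hölder constant are at most $r$. Let $N(T,\epsilon,r)$ be the infimum of the worst-case cost over $\mathcal L_r$, among samplers with error at most $\epsilon$ throughout $\mathcal L_r$.

**Theorem 3 (exact cost of a draw).**

$$
\lim_{r\to0}\lim_{\epsilon\to0}\liminf_{T\to\infty}\frac{N(T,\epsilon,r)}T
=\lim_{r\to0}\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac{N(T,\epsilon,r)}T=V .
$$

*The same holds if $\mathcal L_r$ is enlarged by any integrands that have these means and this covariance and satisfy (H) with common constants.*

*Proof.* A perturbation in $\mathcal L_r$ multiplies the posterior density by at most $e^{2\beta r}$, so its functional variance is at most $e^{2\beta r}V$. Theorem 1 is uniform over $\mathcal L_r$ and over the enlarged class. This gives the upper bound.

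For the lower bound, let $Z_1,Z_2,\dots$ be an orthonormal basis of the closed linear span of $\{X(\theta)\}$ in $L^2(P)$. This space is separable by (H). Define

$$
F_j(\theta)=\mathbb E\{X(\theta)Z_j\}.\tag{8}
$$

For every query, $Q(F_j)=\mathbb E\{Q(X)Z_j\}$. By Bessel's inequality, $(F_1,\dots,F_J)$ is therefore admissible for every sampler. By Parseval's identity, $\sum_j\{F_j(\theta)-F_j(\theta')\}^2=v(\theta,\theta')$. Hence each $F_j$ is $a$-Hölder, and (3) gives

$$
\beta^2\sum_j\operatorname{Var}_\pi F_j=V.\tag{9}
$$

Fix $r$, $J$ and $\delta$. For small $\rho$, condition (6) holds and all the integrands $L+t\cdot F$ lie in $\mathcal L_r$. Apply Theorem 2(a), divide by $T$, and let $T\to\infty$ and then $\epsilon\to0$. Finally let $\delta\to0$, let $J$ exhaust the basis, and use (9). ∎

The number of draws at which this cost takes effect does not grow with the sample size. To see this, take $\beta=n$, $\Theta=[-1,1]^d$ and a uniform prior. Let $\ell\in C^\infty(\Theta)$ have its unique minimum at the origin, with positive definite Hessian $H$. Suppose that, for some $a\in(0,1]$,

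$$
\mathbb E\{X(\theta)-X(\theta')\}^k\le C|\theta-\theta'|^{2a}\quad(k=2,4),\qquad
n^av\!\left(\frac x{\sqrt n},\frac y{\sqrt n}\right)\to v_0(x,y).\tag{10}
$$

Let $c_0=\frac12\mathbb E\,v_0(x,y)$ for independent $x,y\sim N(0,H^{-1})$, and assume $c_0>0$. Write $V_n$ for the functional variance.

**Corollary 1.** *In this setting $V_n\sim c_0n^{2-a}$, and the following hold for all large $n$, with constants independent of $n$ and $T$.*

*(a) For $T\ge C$, one can produce $T$ draws with error at most $CT^{-\gamma}$ at cost at most $(1+CT^{-\gamma})TV_n$.*

*(b) Let the noise be Gaussian and $\delta>0$. Suppose that a sampler has error at most $\epsilon$ for every $L+g$ with $|g(\theta)-g(\theta')|\le\delta n^{a/2-1}|\theta-\theta'|^a$. Then its worst-case cost is at least $\{(1-5\delta-5\sqrt\epsilon)T-C_\delta\}V_n$.*

The proof is in Appendix C. Part (a) requires the minimiser to be known to within $O(n^{-1/2})$, and does not count the cost of locating it. The perturbations in (b) change the log target by $O(\delta)$ over one posterior standard deviation.

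A simulator whose output jumps as $\theta$ varies typically has $a=1/2$, so $V_n$ has order $n^{3/2}$. A differentiable simulator has $a=1$ and $v_0(x,y)=(x-y)^\top\Sigma(x-y)$, where $\Sigma=\operatorname{Cov}\{\nabla L(0,\xi)\}$. In that case

$$
V_n\sim n\operatorname{tr}(H^{-1}\Sigma).
$$

### 4.4 Related work on budgets and lower bounds

Doucet et al. (2015) and Sherlock et al. (2015) optimise the budget within the pseudo-marginal family. Ceperley and Dewing (1999) and Ball et al. (2018) study acceptance rules for Gaussian noise. Zhang et al. (2020) prove a worst-case lower bound, up to a constant, for exact minibatch Metropolis–Hastings. They restrict attention to stateless algorithms, which excludes pseudo-marginal chains. Johndrow et al. (2020) bound the gains from subsampling a finite data set, measuring cost through spectral gaps.

Chatterji et al. (2022), Chen et al. (2026) and Ou and Wang (2026) give worst-case orders for one draw from log-concave classes with stochastic oracles. Their upper bounds apply to a single draw, whereas ours is amortised. Theorem 3 instead identifies the constant at each target and noise covariance, over all adaptive linear queries. We are not aware of an earlier result of this kind.

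Several tools are borrowed. Passing between Gaussian observations and Poisson counts comes from the theory of asymptotic equivalence (Nussbaum, 1996; Brown et al., 2004). Letting estimation noise supply part of a sampler's randomness appears in Ahn et al. (2012) and Seita et al. (2018). The Poisson product used for thinning is standard (Beskos et al., 2006), and Chen et al. (2026) also use it with clipping. The information inequality adapts the proof of the van Trees bound (Gill and Levit, 1995). Condition (7) parallels the embedding constraint in the dual of the fastest mixing problem (Sun et al., 2006).

## 5 Examples

### 5.1 Independent Seeds

The chain of Lu, Lee and Nicholls (2026) draws new seeds at every proposal. Consider any sampler that uses each seed for one point evaluation, and let $\sigma^2(\theta)=\operatorname{Var}X(\theta)$ be bounded. Condition (7) reduces to $|F(\theta)|\le\sigma(\theta)$. For a partition $E_1,\dots,E_J$ of $\Theta$, take $F_j=\sigma\mathbf 1_{E_j}$. By the Cauchy–Schwarz inequality,

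$$
\sum_j\operatorname{Var}_\pi F_j\ge\{1-\max_j\pi(E_j)\}\,\pi(\sigma^2).
$$

Under Gaussian noise and for non-atomic $\pi$, Theorem 2(a) therefore gives an asymptotic cost of at least $\beta^2\pi(\sigma^2)$ per effective draw. The order $n^2$ is thus necessary for every sampler of this type that remains accurate under small bounded changes to the loss. No improvement of the debiasing factor can remove it.

The proof of Theorem 1 uses only the means, moments and independence of the differences. Under (S), it applies equally to differences of two independently seeded evaluations. It then uses $\beta^2\pi(\sigma^2)+o(1)$ such pairs per draw.

### 5.2 Random-Phase Noise and Pathwise Derivatives

The following is a Gaussian analogue of the random-phase example of Lu, Lee and Nicholls (2026). On $\mathbb R^d$ with a flat prior, let

$$
L(\theta,\xi)=\tfrac12|\theta|^2+\sum_{i=1}^d(Z_i\cos\kappa\theta_i+Z_i'\sin\kappa\theta_i),
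$$

where the $Z_i$ and $Z_i'$ are independent standard normal variables. Here $\pi=N(0,I/\beta)$, and (3) gives

$$
V=d\beta^2(1-e^{-\kappa^2/\beta}).
$$

Now restrict the sampler to derivative queries, with each seed used at only one parameter value. This class contains stochastic-gradient Zig–Zag and Langevin methods. The gradient noise has covariance $\kappa^2I$, so $F(\theta)=\kappa\theta$ is admissible. Theorem 2(a) shows that these samplers need at least $d\beta\kappa^2$ scalar derivatives per effective draw.

The ratio of this bound to $V$ is $x/(1-e^{-x})$, where $x=\kappa^2/\beta$. Paired differences can therefore beat every sampler in this class by an arbitrarily large factor, however tight its event-rate bounds are.

### 5.3 RQMC Blocks

When the simulator inputs can be controlled, an RQMC block of size $B$ defines a new integrand whose seed is the randomisation. Take $\ell$ and the prior as in Corollary 1. Suppose that, for some $a\in[0,1]$ and $\alpha>1$, the block error satisfies

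$$
\|X_B(\theta)-X_B(\theta')\|_{L^4}\le CB^{-\alpha/2}|\theta-\theta'|^a .
$$

Choose $B\asymp(n^{2-a}T^\gamma)^{1/\alpha}$. In the coordinates $\sqrt n\,\theta$, condition (S) holds uniformly and the functional variance of a block is $O(T^{-\gamma})$. By Theorem 1, the number of integrand evaluations per draw is

$$
O\big\{n^{(2-a)/\alpha}\,T^{-\gamma(1-1/\alpha)}\big\}.
$$

The case $a=0$ recovers the exponent $2/\alpha$, and $a=1$ halves it. In either case the cost per draw tends to zero as $T$ grows. This is consistent with Theorem 2, which counts queries to independent hidden seeds, here whole blocks.

## 6 Discussion

The simulation cost of a posterior draw is determined by how much the simulation error varies across the posterior. The part of the error that is constant in $\theta$ costs nothing, although it contributes to the log-weight variance used in pseudo-marginal tuning. Once paired differences are available, other linear queries cannot lower the minimax cost. Beating $V$ requires additional structure, such as control of the seeds or a parametric form for the loss.

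The results have three limitations. First, a paired difference takes two simulator runs, so the minimax cost measured in runs is located only between $V$ and $2V$. Second, for a particular non-Gaussian law, Theorem 2(b) gives the largest eigenvalue in place of the trace. Third, Algorithm 1 is designed to establish the optimal budget. Its exponent $\gamma$ is small and its partition grows exponentially with $d$. A practical version would replace the cells by a smaller approximating family.

## Appendix A: Proof of Theorem 1

In this appendix, distances between laws are in total variation, and $c$ denotes an absolute constant that may change from line to line.

### A.1 Elementary approximations

**Lemma A.1.**

*(a) Let $\bar Y$ average $B$ iid variables with mean $\mu$, variance $s^2$ and fourth central moment at most $\sigma^4$. Let $G$ be an independent standard normal variable. Then $\bar Y+\tau G$ is within $c\sigma^3/(B^2\tau^3)$ of $N(\mu,s^2/B+\tau^2)$.*

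*(b) The laws $N(\mu,x)$ and $N(\mu',x')$ are within $c(|\mu-\mu'|/\sqrt x+|x-x'|/x)$.*

*(c) If $W\sim N(\mu,\mu)$, the nonnegative integer nearest to $W$ is within $c/\sqrt\mu$ of $\mathrm{Poisson}(\mu)$.*

*(d) Poisson processes with integrable intensities $f,f'$ relative to a common measure are within $\{\int(\sqrt f-\sqrt{f'})^2\}^{1/2}$.*

*Proof.* (a) For every Borel set $E$, the function $x\mapsto\Pr(x+\tau G\in E)$ has third derivative bounded by $c/\tau^3$. Replace the summands one at a time by Gaussian variables with the same mean and variance. By Taylor's theorem, each replacement changes the probability by at most $c\sigma^3/(B\tau)^3$.

(b) Use Pinsker's inequality when $x'/x\in[1/2,2]$. Otherwise the bound is trivial.

(c) We may take $\mu$ large. Put $z=(k-\mu)/\sqrt\mu$ and let $\varphi$ be the standard normal density. For $|z|\le\mu^{1/6}$, both laws give $k$ the mass

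$$
\mu^{-1/2}\varphi(z)\big[1+O\{(1+|z|^3)/\sqrt\mu\}\big],
$$

by Stirling's formula in the Poisson case. These errors sum to $O(\mu^{-1/2})$. By Markov's inequality for fourth moments, each law has mass $O(\mu^{-2/3})$ outside this range.

(d) The Hellinger affinity of the two laws is $\mathsf A=\exp\{-\frac12\int(\sqrt f-\sqrt{f'})^2\}$. Their distance is at most $(1-\mathsf A^2)^{1/2}$. ∎

### A.2 The counts

Let $p_i\propto\pi_0(A_i)e^{-u_i}$ be the cell probabilities, and put $V_{\rm cell}=\sum_{i<j}p_ip_js_{ij}^2$.

**Lemma A.2.** *Let $\lambda\ge2$. Suppose that the observations on every pair have fourth central moment at most $\sigma^4$, where $\sigma\ge1$. Put $\Delta=c\,m^3\sigma^3\lambda^{-1/8}$. Then $(M_1,\dots,M_m)$ is within $\Delta$ of $\bigotimes_i\mathrm{Poisson}(\lambda p_i)$, and Steps 1–4 cost at most $\lambda(V_{\rm cell}+\Delta)$.*

*Proof. Pilot errors.* Put $r_i=u_i-u_1-\tilde u_i$, $r^*=\max_i|r_i|$ and $\zeta=\max_{i<j}|\hat s_{ij}^2-s_{ij}^2|$. Bounding each squared maximum by a sum gives

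$$
\mathbb E(r^*)^2\le m\sigma^2\lambda^{-3/4},\qquad \mathbb E\zeta^2\le m^2\sigma^4\lambda^{-3/4}.\tag{A.1}
$$

We have $p_i/q_i=e^{-(r_i-\bar r)}/\sum_jq_je^{-(r_j-\bar r)}$. Hence, when $r^*\le1$,

$$
p_i\ge e^{-2}q_i,\qquad |p_i/q_i-1|\le cr^*,\qquad |p_i/q_i-(1-r_i+\bar r)|\le c(r^*)^2.\tag{A.2}
$$

It follows that $\|p-q\|_1\le cr^*$ for every value of $r^*$.

*Cost.* We have

$$
\sum_{i<j}q_iq_j(\hat s_{ij}^2+\eta)\le V_{\rm cell}+\sigma^2\|p-q\|_1+\zeta+\eta .
$$

The number of queries is at most $\lambda$ times this sum, plus $m^2(B_0+1)$. Taking expectations and using (A.1) gives the cost bound.

*Gaussian approximation.* Condition on the pilot. The $R_{ij}$ with $i<j$ are then independent. The choice of $B_{ij}$ gives $B_{ij}/(\lambda q_iq_j)\ge\hat s_{ij}^2+\eta$, so $\tau_{ij}^2\ge\eta/B_{ij}$. By Lemma A.1(a), $R_{ij}$ is within

$$
c\sigma^3\eta^{-3/2}B_0^{-1/2}\le c\sigma^3\lambda^{-3/16}
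$$

of a Gaussian variable with mean $r_i-r_j$ and variance

$$
\frac1{\lambda q_iq_j}+\frac{s_{ij}^2-\hat s_{ij}^2}{B_{ij}}.
$$

The second term is at most $\zeta/\eta$ times the first in absolute value. By Lemma A.1(b), the whole array $(R_{ij})$ is therefore within

$$
cm^2(\sigma^3\lambda^{-3/16}+\lambda^{1/8}\zeta)\tag{A.3}
$$

of the array in Proposition 1. Replace it by that array. The counts are now conditionally independent.

*Poisson approximation.* Suppose $r^*\le1$. If $\lambda q_i\ge\sqrt\lambda$, then Proposition 1, (A.2) and Lemma A.1(b) put $W_i$ within $c\{r^*+\sqrt\lambda(r^*)^2\}$ of $N(\lambda p_i,\lambda p_i)$. Rounding adds at most $c\lambda^{-1/4}$, by Lemma A.1(c).

If $\lambda q_i<\sqrt\lambda$, then Lemma A.1(d) puts $M_i$ within $|\sqrt{\lambda q_i}-\sqrt{\lambda p_i}|\le c\lambda^{1/4}r^*$ of $\mathrm{Poisson}(\lambda p_i)$.

The total conditional distance is thus at most (A.3) plus

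$$
\mathbf 1\{r^*>1\}+cm\{\lambda^{1/4}r^*+\lambda^{1/2}(r^*)^2+\lambda^{-1/4}\}.
$$

The comparison law does not depend on the pilot. Averaging over the pilot and applying (A.1) completes the proof. ∎

### A.3 From cells to the posterior

Take $T$ large. Let $\Lambda$ denote any quantity bounded by $C(\log T)^C$. Then $m\le\Lambda T^{1/50}$, and Assumption 1 allows $\sigma\le\Lambda$. So $\Delta\le\Lambda T^{3/50-1/8}$ in Lemma A.2.

Under either (H) or (S), the oscillation of $U$ on a cell is at most $\Lambda h^a=\Lambda\omega^2$. In particular $|g|\le\omega/2$. The tail and moment conditions give $V\le C$ and $\pi(\Theta\setminus\Theta_T)\le CT^{-2}$.

*Cost.* Let $\pi^c=\sum_ip_i\pi_0(\cdot\mid A_i)$ and $\pi^*=\pi(\cdot\mid\Theta_T)$. Then $\pi^*\propto e^{-g}\pi^c$, so $\pi^c\le e^\omega\pi^*$. By the conditional variance formula, $s_{ij}^2$ is at most $\omega^2$ plus the prior average of $\beta^2v$ over $A_i\times A_j$. Therefore

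$$
V_{\rm cell}\le\omega^2+\frac{\beta^2}2\iint v\,d\pi^c\,d\pi^c
\le\omega^2+\frac{e^{2\omega}V}{\pi(\Theta_T)^2}\le V+C\omega .
$$

Under (H), at most $2\lambda$ points are thinned, at a cost of at most $4\omega\lambda$. Under (S), there are at most $\Lambda h_1^{-d}$ nodes, at a cost of at most $\Lambda Th_1$. Since $\lambda=T\{1+O(\omega)\}$, Lemma A.2 gives the cost bound in the theorem.

*Accuracy of thinning.* Under (H), choose a fixed $k$ large enough in terms of $d$ and $a$. Then

$$
|g^*(\theta)-g(\theta)|\le\omega^{1-k}\,\mathbb E|D(\theta,\theta_1')|^k\le\omega(\Lambda\omega)^k\le C/T .
$$

Under (S), interpolation on a patch reproduces polynomials of degree less than $s$. By scaling, the gradient of an interpolant is at most $C/h_1$ times its largest absolute nodal value. Subtracting a Taylor polynomial of $U$ therefore gives, on every patch,

$$
|\nabla(\tilde U-U)|\le\Lambda h_1^{s-1}+Ce^*/h_1,
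$$

where $e^*$ is the largest estimation error at a node. Summing mean squared errors over the nodes gives $\mathbb Ee^*\le\Lambda T^{-1/2}h_1^{-d-1/2}$.

Each cell lies in one patch and has diameter at most $h\sqrt d$. Clipping cannot increase the error because $|g|\le\omega$. Since $h_1^{-d-3/2}=h^{-1/2}$, we obtain $\mathbb E\sup|g^*-g|\le\Lambda h^{1/2}T^{-1/2}$.

In both cases $g^*$ is independent of the counts and

$$
\sqrt\lambda\;\mathbb E\sup|g^*-g|\le\Lambda h^{1/2}.\tag{A.4}
$$

*Error.* Replace the counts by independent $\mathrm{Poisson}(\lambda p_i)$ variables. This changes the output law by at most $\Delta$. Failure in Step 4 now has probability at most $1/\lambda$, and we ignore that check at this additional error.

The points then form a Poisson process with intensity $\lambda\pi^c$. Given $g^*$, the retained points form a Poisson process with intensity $\lambda e^{-\omega-g^*}\pi^c$. By Lemma A.1(d) and (A.4), replacing $g^*$ by $g$ changes its law by at most $\Lambda h^{1/2}$.

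The resulting intensity is $\lambda'\pi^*$, where $\lambda'\ge e^{-2\omega}\lambda\ge(1+\omega)T$. By Chebyshev's inequality, fewer than $T$ points are retained with probability at most $2/(\omega^2T)$. Otherwise the output has law $(\pi^*)^{\otimes T}$, which is within $T\pi(\Theta\setminus\Theta_T)\le C/T$ of $\pi^{\otimes T}$.

Every error term is $O(T^{-\gamma})$ for some $\gamma=\gamma(d,a)>0$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Information in a query

Consider (a). Include the sampler's own randomness in the transcript, and condition on the transcript before the $k$th query $Q_k$. Each earlier query was a function of the transcript preceding it. By induction, the noise fields of the seeds are therefore conditionally independent, and each is the Gaussian field conditioned on the answers obtained from it.

Subtract from $Q_k$ a linear combination of the earlier queries on the same seed, chosen so that $Q_k^\perp(X)$ is uncorrelated with their noise terms. The answer to $Q_k^\perp$ and the past together determine the answer to $Q_k$, and conversely. The conditional law of the answer to $Q_k^\perp$ is

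$$
N\{Q_k^\perp(\ell)+t\cdot Q_k^\perp(F),\ \sigma_k^2\},\qquad \sigma_k^2=\operatorname{Var}Q_k^\perp(X).
$$

If $\sigma_k=0$, then (7) gives $Q_k^\perp(F)=0$. Such a query carries no information and is omitted. Otherwise put $w_k=Q_k^\perp(F)/\sigma_k\in\mathbb R^J$. Subtracting $Q_k^\perp(\ell)$ from the answer and dividing by $\sigma_k$ gives $y_k\sim N(t\cdot w_k,1)$. The vector $w_k$ is determined by the past, and $|w_k|\le1$ by (7).

The sampler stops almost surely for each $t$. The density of its transcript relative to $t=0$ is thus

$$
f_t=\exp\sum_k\{y_k\,t\cdot w_k-\tfrac12(t\cdot w_k)^2\}.
$$

The score $S_j=\partial_j\log f_t=\sum_kw_{kj}(y_k-t\cdot w_k)$ is the terminal value of an $L^2$-bounded martingale. Hence

$$
\mathbb E_tS_j=0,\qquad \sum_j\mathbb E_tS_j^2=\mathbb E_t\sum_k|w_k|^2\le N.\tag{B.1}
$$

In (b), include each seed in the transcript when it is first used. Then $f_t=\prod_i\{1+tb(\xi_i)\}$ over the seeds used. Each seed adds a centred score increment of variance $\int b^2/(1+tb)\,dP\le1/(1-\delta)$. So (B.1) holds with $N/(1-\delta)$ in place of $N$.

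### B.2 Information needed for accuracy

We may assume that $\epsilon>0$ and that the factor multiplying $T$ in the claimed bound is positive. Draw $t$ from the density $\chi$ on $[-\rho,\rho]^J$ proportional to $\prod_j(\rho^2-t_j^2)^2$. Direct integration gives $\int(\partial_j\chi)^2/\chi=10/\rho^2$. Expectations below are over both $t$ and the transcript.

Fix $j$ with $v_j=\operatorname{Var}_\pi F_j>0$. Let $e=\hat F_j-\pi_t(F_j)$, and let $[e]_K$ be $e$ clipped to $[-K,K]$. For a fixed transcript,

$$
\partial_je=\beta\operatorname{Var}_{\pi_t}F_j>0.
$$

The function $t_j\mapsto[e]_Kf_t\chi(t)$ is absolutely continuous and vanishes at $\pm\rho$. Integrate its derivative over $t$, and then over transcripts. This gives

$$
\beta\,\mathbb E\big[\operatorname{Var}_{\pi_t}(F_j)\mathbf 1\{|e|<K\}\big]
=-\mathbb E\big\{[e]_K(S_j+\partial_j\log\chi)\big\}.\tag{B.2}
$$

Fubini's theorem applies because $[e]_K$ and the variance are bounded and both scores are square integrable.

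Choose $K^2=(1+\delta)v_j/(T\sqrt\epsilon)$. By (5), (6) and Markov's inequality,

$$
\mathbb E[e]_K^2\le(1+\delta)(1+\sqrt\epsilon)\frac{v_j}T,\qquad \Pr(|e|\ge K)\le2\sqrt\epsilon .
$$

The left side of (B.2) is therefore at least $\beta(1-\delta)(1-2\sqrt\epsilon)v_j$. The two scores are uncorrelated because $\mathbb E_tS_j=0$. The Cauchy–Schwarz inequality now gives

$$
\mathbb ES_j^2+\frac{10}{\rho^2}
\ge T\beta^2v_j\,\frac{(1-\delta)^2(1-2\sqrt\epsilon)^2}{(1+\delta)(1+\sqrt\epsilon)}
\ge(1-3\delta-5\sqrt\epsilon)\,T\beta^2v_j .
$$

This inequality is trivial when $v_j=0$. Summing over $j$ and using (B.1) proves (a). For (b), use $\mathbb ES_1^2\le N/(1-\delta)$ and multiply through by $1-\delta$. ∎

## Appendix C: Proof of Corollary 1

Use the coordinates $x=\sqrt n\,\theta$. The assumptions on $\ell$ give

$$
|\theta|^2/C\le\ell(\theta)-\ell(0)\le C|\theta|^2.
$$

The posterior densities of $x$ are therefore bounded by $Ce^{-|x|^2/C}$, and they converge pointwise to the density of $N(0,H^{-1})$. Equations (3) and (10) and dominated convergence give $V_n\sim c_0n^{2-a}$.

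*(a)* Replace the integrand by its average over $B=\lceil n^{2-a}\rceil$ independent seeds. Its functional variance is $V_n/B$. By (10), the fourth central moment of a paired difference is at most

$$
Cn^4\left\{\frac{n^{-a}|x-y|^{2a}}{B^3}+\frac{n^{-2a}|x-y|^{4a}}{B^2}\right\}\le C(1+|x|+|y|)^4 .
$$

The function $n\ell(x/\sqrt n)$ has gradient at most $C|x|$, and its higher derivatives are bounded uniformly in $n$. Thus (S) holds with constants independent of $n$. This remains true if the origin is moved by a bounded amount in $x$.

Each paired difference for the averaged integrand takes $B$ queries. By Theorem 1, the total cost is at most

$$
BT(V_n/B+CT^{-\gamma})\le(1+C'T^{-\gamma})TV_n .
$$

*(b)* Choose points $x_1,\dots,x_J$, independent of $n$. Let $(Z_j)$ be an orthonormal basis for the span of the variables $X(x_l/\sqrt n)-X(0)$, and define $F$ by (8). This $F$ is admissible for every sampler.

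After projection on this span, the residual of $X(x/\sqrt n)-X(0)$ has variance at most $Cn^{-a}\min_l|x-x_l|^{2a}$. Consequently

$$
V_n-n^2\sum_j\operatorname{Var}_\pi F_j\le Cn^{2-a}\,\mathbb E_\pi\min_l|x-x_l|^{2a}\le\delta V_n
$$

when the points form a sufficiently fine net of a sufficiently large ball. Discard the coordinates with $n^2\operatorname{Var}_\pi F_j<\delta V_n/J$. The remaining vector is admissible and satisfies $n^2\sum_j\operatorname{Var}_\pi F_j\ge(1-2\delta)V_n$.

Put $\tilde F(x)=n^{a/2}\{F(x/\sqrt n)-F(0)\}$. Then $|\tilde F(x)-\tilde F(y)|\le C|x-y|^a$, and the variance of each remaining $\tilde F_j$ is bounded below independently of $n$.

Take $\rho=c'n^{a/2-1}$. The posterior $\pi_t$ is the tilt of $\pi$ by $e^{-z\cdot\tilde F}$, where $z=n^{1-a/2}t$ has coordinates in $[-c',c']$. By the Gaussian density bound, the third moments of $\tilde F$ under these tilts are bounded uniformly for $|z|\le1$. So the variances of the $\tilde F_j$ are Lipschitz in $z$, uniformly in $n$.

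For a sufficiently small $c'$ independent of $n$, condition (6) therefore holds, and every $g=t\cdot F$ satisfies the Hölder bound in the statement. Finally, $10J/\rho^2\le C_\delta V_n$. Theorem 2(a) gives the result. ∎
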